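# A Short Proof of the Relative Tightness of Two Convex Relaxations for TDOA-Based Localization under NLOS Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, So, and Li introduced a second-order cone relaxation (SOCR) and a refined semidefinite relaxation (SDR) for robust localization from time-difference-of-arrival (TDOA) measurements with bounded non-line-of-sight (NLOS) errors. Their main theorem states that every feasible solution to the refined SDR yields a feasible solution to the SOCR with the same location estimate and no larger objective value. We give a simpler proof of this theorem at full strength. For each sensor, it selects one constraint and evaluates the semidefinite matrix variable at one vector. It needs no fact about positive semidefinite matrices other than their definition. A similar choice of signs gives a short proof of the same authors' exactness criterion for the convex majorant that underlies both relaxations.**

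***Index Terms*—Robust Localization, Time-Difference of Arrival (TDOA), Non-Line of Sight (NLOS), Convex Relaxation**

## I. Introduction

Emergency response and target tracking both require locating a transmitter from the signals received at a network of sensors. Time-difference-of-arrival (TDOA) measurements are attractive for this purpose, because the transmitter need not share a clock with the sensors. Indoors and in cities, however, the measurements are biased by non-line-of-sight (NLOS) propagation, and the distribution of the bias is seldom known.

Wang, So, and Li [1] addressed this difficulty by assuming only a bound on each NLOS error. They posed a robust least squares (RLS) problem, replaced its objective function by a convex majorant, and derived a second-order cone relaxation (SOCR) and a refined semidefinite relaxation (SDR). Their main theorem [1, Theorem 1] says that the refined SDR is at least as tight as the SOCR. Later work incorporated path status information [2] and addressed the conservatism of the formulation [3]; see [4] for an overview. We know of no proof of the theorem other than the original one.

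In this paper, we simplify that proof. The original argument passes to a Schur complement, applies a trace inequality to four constraints per sensor, and recombines the resulting bounds through an identity for a maximum of squares. We first select the one constraint that matters at the given point, after which the theorem follows by expanding a single square. The original proof is already brief, so the saving lies in the auxiliary facts that a reader must check. The saving in length is greater for the exactness criterion [1, Proposition 3], which we prove in one paragraph, without the two preliminary propositions and the appendix used in [1].

It should be stressed that the formulations and both results are due to [1], and that our tool is classical. Expanding a square in this way is the textbook proof of the Cauchy–Schwarz inequality, or of the non-negativity of a variance. The connection between semidefinite relaxations and convex quadratic inequalities was developed by Fujie and Kojima [5] and exploited by Kim and Kojima [6]. Our contribution is the shorter route to the results of [1], and our proofs invoke no result from any of these works.

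Section II recalls the RLS problem, and Section III states the two relaxations. Section IV contains the proofs, and Section V concludes.

Vectors and matrices are set in bold lower and upper case, respectively. We write $\mathbb{S}^n$ for the set of real symmetric $n\times n$ matrices. For $\boldsymbol{Z}\in\mathbb{S}^n$, the notation $\boldsymbol{Z}\succeq\boldsymbol{0}$ means that $\boldsymbol{z}^T\boldsymbol{Z}\boldsymbol{z}\ge0$ for all $\boldsymbol{z}\in\mathbb{R}^n$. The index $i$ ranges over $1,\ldots,N$ throughout.

## II. Problem Formulation

Let $d,N\ge1$. Sensors at known positions $\boldsymbol{s}_0,\ldots,\boldsymbol{s}_N\in\mathbb{R}^d$ observe a source at $\boldsymbol{x}\in\mathbb{R}^d$ and report the range differences

$$d_i=\|\boldsymbol{x}-\boldsymbol{s}_i\|-\|\boldsymbol{x}-\boldsymbol{s}_0\|+n_i+e_i. \tag{1}$$

Here, $n_i$ is measurement noise, and the NLOS error $e_i$ satisfies $|e_i|\le\rho_i$ for a given $\rho_i\ge0$.

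Let $\boldsymbol{y}=[\boldsymbol{x}^T,r_1,\ldots,r_N]^T\in\mathbb{R}^{d+N}$, and let $\boldsymbol{v}_j$ be the $j$th basis vector of $\mathbb{R}^{d+N}$. Define

$$\boldsymbol{a}_i=\left[2(\boldsymbol{s}_0-\boldsymbol{s}_i)^T,\boldsymbol{0}_{1\times N}\right]^T-2d_i\boldsymbol{v}_{d+i},\qquad b_i=\|\boldsymbol{s}_0\|^2-\|\boldsymbol{s}_i\|^2-d_i^2,$$

and the affine functions

$$\alpha_i(\boldsymbol{y})=\boldsymbol{a}_i^T\boldsymbol{y}-b_i,\qquad \beta_i(\boldsymbol{y})=d_i-r_i.$$

When $r_i=\|\boldsymbol{x}-\boldsymbol{s}_i\|$, we have

$$(d_i-e_i-r_i)^2-\|\boldsymbol{x}-\boldsymbol{s}_0\|^2=\alpha_i(\boldsymbol{y})+e_i^2-2\beta_i(\boldsymbol{y})e_i.$$

By (1), this residual vanishes at the true source location and NLOS error if $n_i=0$. Its worst-case magnitude is

$$S_i(\boldsymbol{y})=\max_{|e|\le\rho_i}\left|\alpha_i(\boldsymbol{y})+e^2-2\beta_i(\boldsymbol{y})e\right|.$$

The RLS problem of [1] is to minimize $\sum_i S_i(\boldsymbol{y})^2$ subject to $\|\boldsymbol{x}-\boldsymbol{s}_i\|=r_i$ for all $i$.

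## III. Convex Approximations of the RLS Problem

Both relaxations in [1] begin by replacing $S_i$ with the convex function

$$S_i^+(\boldsymbol{y})=|\alpha_i(\boldsymbol{y})|+2\rho_i|\beta_i(\boldsymbol{y})|+\rho_i^2. \tag{2}$$

The SOCR [1, Problem (14)] is

$$\begin{aligned}
\min_{\boldsymbol{y},\,\boldsymbol{\eta}\in\mathbb{R}^N,\,\eta_0\in\mathbb{R}}\quad&\eta_0\\
\text{s.t.}\quad&S_i^+(\boldsymbol{y})\le\eta_i\quad\text{for all } i, &&\text{(3a)}\\
&\|\boldsymbol{x}-\boldsymbol{s}_i\|\le r_i\quad\text{for all } i, &&\text{(3b)}\\
&\|\boldsymbol{\eta}\|^2\le\eta_0. &&\text{(3c)}
\end{aligned}$$

The SDR has one constraint for each way of replacing the two absolute values in (2) by signs. For $\sigma=(\sigma_1,\sigma_2)\in\{\pm1\}^2$, let $\boldsymbol{p}_{i,\sigma}\in\mathbb{R}^{d+N+1}$ be the coefficient vector of the resulting affine function; i.e.,

$$\boldsymbol{p}_{i,\sigma}^T\begin{bmatrix}\boldsymbol{y}\\1\end{bmatrix}=\sigma_1\alpha_i(\boldsymbol{y})+2\sigma_2\rho_i\beta_i(\boldsymbol{y})+\rho_i^2\quad\text{for all }\boldsymbol{y}. \tag{4}$$

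The refined SDR [1, Problem (21)] is then

$$\begin{aligned}
\min_{\boldsymbol{Y}\in\mathbb{S}^{d+N},\,\boldsymbol{y},\,\boldsymbol{\tau}\in\mathbb{R}^N}\quad&\sum_{i=1}^N\tau_i\\
\text{s.t.}\quad&\boldsymbol{p}_{i,\sigma}^T\boldsymbol{Z}\boldsymbol{p}_{i,\sigma}\le\tau_i\quad\text{for all } i,\sigma, &&\text{(5a)}\\
&\sum_{j=1}^dY_{j,j}-2\boldsymbol{s}_i^T\boldsymbol{x}+\|\boldsymbol{s}_i\|^2=Y_{d+i,d+i}\quad\text{for all } i, &&\text{(5b)}\\
&\|\boldsymbol{x}-\boldsymbol{s}_i\|\le r_i\quad\text{for all } i, &&\text{(5c)}\\
&\boldsymbol{Z}=\begin{bmatrix}\boldsymbol{Y}&\boldsymbol{y}\\\boldsymbol{y}^T&1\end{bmatrix}\succeq\boldsymbol{0}. &&\text{(5d)}
\end{aligned}$$

This differs from the problem in [1] only in notation. Indeed, writing $\boldsymbol{p}_{i,\sigma}=[\boldsymbol{g}^T,h]^T$, the left-hand side of (5a) is $\operatorname{tr}(\boldsymbol{g}\boldsymbol{g}^T\boldsymbol{Y})+2h\boldsymbol{g}^T\boldsymbol{y}+h^2$. With $\boldsymbol{c}_i=\boldsymbol{a}_i+2\rho_i\boldsymbol{v}_{d+i}$ and $\bar{\boldsymbol{c}}_i=\boldsymbol{a}_i-2\rho_i\boldsymbol{v}_{d+i}$, Table I matches the four sign patterns to the constraints of [1]. The constraints (5b), (5c), and (5d) are (17), (21a), and (21b) there.

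**TABLE I. The constraints (5a) in the notation of [1]**

| $\sigma$ | $\boldsymbol{g}$ | $h$ | Constraint in [1] |
|---|---|---|---|
| $(+,+)$ | $\bar{\boldsymbol{c}}_i$ | $\bar\kappa_i=\rho_i^2+2d_i\rho_i-b_i$ | (16a) |
| $(+,-)$ | $\boldsymbol{c}_i$ | $\bar\theta_i=\rho_i^2-2d_i\rho_i-b_i$ | (16b) |
| $(-,+)$ | $-\boldsymbol{c}_i$ | $\kappa_i=\rho_i^2+2d_i\rho_i+b_i$ | (16c) |
| $(-,-)$ | $-\bar{\boldsymbol{c}}_i$ | $\theta_i=\rho_i^2-2d_i\rho_i+b_i$ | (16d) |

## IV. Analysis of the Convex Approximations

We first determine when $S_i^+$ agrees with $S_i$, and then compare Problems (3) and (5). The two arguments are independent, so a reader interested only in the main theorem may go directly to Section IV-B.

### A. Exactness Analysis

The analysis in [1] computes $S_i$ explicitly in several cases. This can be avoided by asking when the triangle inequality holds with equality.

*Proposition 1 (cf. [1, Proposition 3]):* For every $i$ and $\boldsymbol{y}$, we have $S_i(\boldsymbol{y})\le S_i^+(\boldsymbol{y})$, with equality if and only if $\rho_i=0$ or $\alpha_i(\boldsymbol{y})\ge0$.

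*Proof:* We drop the index $i$ and the argument $\boldsymbol{y}$. For $|e|\le\rho$,

$$|\alpha+e^2-2\beta e|\le|\alpha|+e^2+2|\beta||e|\le S^+. \tag{6}$$

Hence $S\le S^+$. If $\rho=0$, then both equal $|\alpha|$, so let $\rho>0$. If $\alpha\ge0$, then choosing $e=\pm\rho$ with $\beta e\le0$ makes both inequalities in (6) tight. Conversely, if $S=S^+$, then both are tight at a maximizer $e$. The second forces $e^2=\rho^2>0$. The first then prevents $\alpha$ from having the sign opposite to that of $e^2$, so $\alpha\ge0$. ∎

The argument is valid for arbitrary real $\alpha$ and $\beta$. Taking $\alpha=0$ also recovers [1, Proposition 1].

### B. Relative Tightness Analysis

We now turn to the main theorem. At any given $\boldsymbol{y}$, one of the four affine functions in (4) takes the value $S_i^+(\boldsymbol{y})$. The constraint associated with that function is the only instance of (5a) that we need for sensor $i$.

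*Theorem 1 ([1, Theorem 1]):* Let $(\boldsymbol{Y},\boldsymbol{y},\boldsymbol{\tau})$ be feasible for the refined SDR (5). Set $\eta_i=S_i^+(\boldsymbol{y})$ for $i=1,\ldots,N$ and $\eta_0=\|\boldsymbol{\eta}\|^2$. Then, $(\boldsymbol{y},\boldsymbol{\eta},\eta_0)$ is feasible for the SOCR (3), and $\eta_0\le\sum_{i=1}^N\tau_i$.

*Proof:* The constraints (3a) and (3c) hold by definition, and (3b) is (5c).

Fix $i$, and let $\boldsymbol{p}=\boldsymbol{p}_{i,\sigma}$, where $\sigma_1,\sigma_2$ are the signs of $\alpha_i(\boldsymbol{y}),\beta_i(\boldsymbol{y})$ (either sign will do for zero). Let $\boldsymbol{u}=[0,\ldots,0,1]^T$. Since $\boldsymbol{Z}\boldsymbol{u}=[\boldsymbol{y}^T,1]^T$, we have $\boldsymbol{u}^T\boldsymbol{Z}\boldsymbol{u}=1$ and, by (4), $\boldsymbol{p}^T\boldsymbol{Z}\boldsymbol{u}=\eta_i$. Thus, by (5d) and (5a),

$$0\le(\boldsymbol{p}-\eta_i\boldsymbol{u})^T\boldsymbol{Z}(\boldsymbol{p}-\eta_i\boldsymbol{u})=\boldsymbol{p}^T\boldsymbol{Z}\boldsymbol{p}-\eta_i^2\le\tau_i-\eta_i^2. \tag{7}$$

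Summing over $i$ completes the proof. ∎

In particular, the optimal value of (3) is at most that of (5). No assumption on the noise or the sensor geometry is involved.

To compare the two proofs, note that [1] also arrives at $\eta_i^2\le\tau_i$. It asserts this inequality in one sentence, which rests on three facts:

1. the Schur complement criterion, which turns (5d) into $\boldsymbol{Y}\succeq\boldsymbol{y}\boldsymbol{y}^T$;
2. the inequality $\operatorname{tr}(\boldsymbol{C}\boldsymbol{Y})\ge\boldsymbol{y}^T\boldsymbol{C}\boldsymbol{y}$ for $\boldsymbol{C}\succeq\boldsymbol{0}$, applied in each of the four constraints;
3. the expression of $S_i^+(\boldsymbol{y})^2$ as the maximum of the squares of the four functions in (4).

Both proofs express the fact that a second moment dominates the square of a mean. Choosing the signs first makes the third fact and three of the four constraints unnecessary, and the single expansion (7) takes the place of the first two facts.

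The proof also shows how little of (5d) is needed. With $\boldsymbol{p}=[\boldsymbol{g}^T,h]^T$, the quadratic form in (7) equals $\boldsymbol{g}^T\boldsymbol{Y}\boldsymbol{g}-(\boldsymbol{g}^T\boldsymbol{y})^2$, where $\boldsymbol{g}\in\{\pm\boldsymbol{c}_i,\pm\bar{\boldsymbol{c}}_i\}$ by Table I. Hence, Theorem 1 remains true if the requirement $\boldsymbol{Z}\succeq\boldsymbol{0}$ is weakened to the $2N$ convex quadratic inequalities

$$(\boldsymbol{c}_i^T\boldsymbol{y})^2\le\boldsymbol{c}_i^T\boldsymbol{Y}\boldsymbol{c}_i,\qquad(\bar{\boldsymbol{c}}_i^T\boldsymbol{y})^2\le\bar{\boldsymbol{c}}_i^T\boldsymbol{Y}\bar{\boldsymbol{c}}_i\qquad\text{for } i=1,\ldots,N,$$

which are of the type used in [6]. As already observed in [1], the constraint (5b) can be dropped as well.

## V. Conclusion

We gave direct proofs of the relative tightness theorem and the exactness criterion of Wang, So, and Li. The former follows from one constraint and one evaluation of a quadratic form per sensor, and the latter from the equality case of the triangle inequality. The complexity and unique localizability analyses of [1] are separate matters, which we have neither used nor revisited.
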